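# The Optimal Rate for Fusing N Independent Consistent Learners from a Common VC Class

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each of $N\ge3$ learners receives its own independent sample of $m$ noise-free examples of a concept. It returns a consistent hypothesis from a class that contains the concept and has Vapnik-Chervonenkis dimension at most $d$. A *fuser* must combine the outputs of these hypotheses and has no influence on their training. For confidence $1-\delta\ge3/4$, put $\rho=\ln(1/\delta)/N$.

In *open fusion* the fuser sees the samples. When the learners share one hypothesis class and $m\ge2d$, we show that the optimal worst-case error is
$$\min\{1,\ (\rho^{1/(2d)}+\rho)/m\},$$
up to factors depending only on $d$. For fixed $d$ and $\delta$ this is $\Theta(N^{-1/(2d)}/m)$, whereas the known guarantee for majority voting is of order $1/m$. When the classes may differ and $m$ is at least a constant multiple of $d$, the error is at most $C(d\rho^{1/(Cd)}+\rho)/m$ for an absolute constant $C$. A single fuser, which depends only on $N$, attains both bounds.

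For large $d$, the exponent $1/(2d)$ cannot be attained with different classes, nor by linear threshold fusers. In *closed fusion* the rule is fixed in advance, and for $m\ge d$ the optimal error is of order $\min\{1,(d+\rho)/m\}$.

**Keywords and Phrases:** N-learners problem, passive fusion, open fusion, closed fusion, consistent learners, minimax error, branching programs.

## 1. INTRODUCTION

Classifiers often have to be combined after their training is over. Several laboratories may each have fitted a diagnostic rule to their own records, or several instruments may each have been calibrated separately. Whoever assembles the final system can run these classifiers and may be able to inspect their data, but cannot retrain them. It is then natural to ask how much accuracy one gains by collecting more of them.

Rao, Oblow, Glover and Liepins [17] formulated this question in the probably approximately correct (PAC) model as the *N-learners problem*. Their main results treat open fusion as a second learning problem. Suppose that the class of fusion rules can imitate each learner (the *isolation property*) and is not too large. Then the guarantee of the composite system is at least as good as that of the best learner. Theorem 4 of [17] proves this for independently trained learners, which is the case studied here. Further comparisons with the best learner appear in [15,16].

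Sharper bounds have come from the study of optimal PAC learning. One consistent learner has error $O((d\ln(em/d)+\ln(1/\delta))/m)$ for $m\ge d$ [4]. Votes over suitably overlapping samples reduce or remove the factor $\ln(em/d)$ [5,9,20]. For independent samples, Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy [1] proved that a majority of three has expected error $O(d/m)$. Rawal and Zhivotovskiy [18] recently obtained $O((d+\ln(1/\delta))/m)$ with probability $1-\delta$. To our knowledge this is the best previous guarantee for fusing arbitrary, independently trained consistent learners. It does not go below $d/m$. Retraining on the pooled sample would give $d/(Nm)$ [5], but a fuser does not have that option.

We determine where fusion lies between these two rates. Throughout, the examples are noise-free and the learners are consistent and independently trained. We write $\rho=\ln(1/\delta)/N$.

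(a) **Open Fusion:** Suppose that the learners share a class of VC dimension at most $d$ and that $m\ge2d$. The optimal error is then $\min\{1,(\rho^{1/(2d)}+\rho)/m\}$, up to factors depending only on $d$ (Theorems 1 and 2). Thus, for fixed $d$ and $\delta$, the $N$ learners are worth about $mN^{1/(2d)}$ examples. For different classes and $m\ge\gamma d$, we obtain $O((d\rho^{1/(\gamma d)}+\rho)/m)$, where $\gamma$ and the implied constant are absolute. For large $d$, the exponent $1/(2d)$ requires both a common class and a nonlinear fuser (Theorem 4).

(b) **Closed Fusion:** For $m\ge d$, no rule fixed in advance improves on the order $d/m$, whatever the value of $N$. The majority rule is optimal up to an absolute constant (Theorem 3). The upper bound here is a short consequence of [18].

The closest work on the method comes from boosting [19]. Moran and Yehudayoff [13] represent a concept on a sample by a vote of hypotheses fitted to small subsamples. Karbasi and Larsen [8] give a one-round boosting algorithm with exponentially many calls to a weak learner, and [8,11] give lower bounds for parallel boosting. These results suggest a decay of the form $N^{-\Theta(1/d)}$. In them, however, the algorithm chooses what each learner is trained on, and they yield neither the exact exponent nor the joint dependence on $m$ and $N$.

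Our proof borrows the layered branching programs of Mansour and McAllester [12] and the walk on the integers of Long and Servedio [10]. The advantage of nonlinear aggregation over a VC class was shown, for the number of boosting rounds, by Alon, Gonen, Hazan and Moran [2]. Choosing a combination rule on held-out data is a form of stacking [21]. We add two ingredients. The first is a separation lemma that uses the rare learners whose samples happen to contain $d$ positive and $d$ negative examples from a given region. The second is an allocation of learners to the nodes of the branching program that loses no logarithmic factor.

Section 2 gives the definitions, and Section 3 treats fusers of three learners. Section 4 proves the lower bound against which fusers are compared. Section 5 proves the main theorem. Section 6 deals with threshold rules and with the limits of the exponent. A combinatorial lemma is deferred to Appendix A.

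## 2. THE FUSION PROBLEM

Let $P$ be a distribution on a domain $X$, and let $c\subseteq X$ be the target concept. We identify sets with their indicator functions and leave routine questions of measurability aside. The *error* of $h$ is $\operatorname{er}(h)=P(h\Delta c)$.

A *system* consists of $P$, $c$ and learners $L_1,\dots,L_N$. The learner $L_i$ has a hypothesis class $H_i$ with $c\in H_i$ and $VCdim(H_i)\le d$, where $d\ge1$. It receives $m$ independent points from $P$, labeled by $c$, and returns some $h_i\in H_i$ that agrees with all of them. Its choice is otherwise arbitrary and may be randomized. Samples and internal randomness are independent across learners. We write $E_i=h_i\Delta c$. The system has a *common class* if $H_1=\dots=H_N$; the learning rules may still differ.

A *fuser* selects a function $F:\{0,1\}^N\to\{0,1\}$. The *composite system* is $x\mapsto F(h_1(x),\dots,h_N(x))$, and $\operatorname{er}(F)$ denotes its error. An *open* fuser may use the samples and hypotheses to select $F$. A *closed* fuser selects $F$ in advance, without knowledge of the samples, hypotheses or learning rules. As in [17], we compare worst-case guarantees.

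Throughout, $0<\delta\le1/4$, and
$$\lambda=\ln(1/\delta)>1,\qquad \rho=\lambda/N .$$
The letter $C$ denotes absolute constants, which may change from line to line.

Besides Chernoff's bounds and Ramsey's theorem [14], we use three published results.

**Fact 1** ([18, Proposition 2.2]). Let $A$ be a deterministic rule that maps each $S\in X^m$ to a set $A(S)$ disjoint from $S$, chosen from a class of VC dimension at most $d$. If $S,S'\sim P^m$ are independent, then for every integer $q\ge1$,
$$\|P(A(S)\cap A(S'))\|_{L_q}\le C_0(d+q)/m,\qquad C_0=62400 .$$

**Fact 2** ([4]). For each $\eta\in(0,1)$ there is an integer $\kappa=\kappa(\eta)\ge1$ with the following property. Let $VCdim(H)\le d$ and $c\in H$, and draw $\kappa d$ independent points from any distribution $Q$. With probability at least $1-\eta$, every $h\in H$ that agrees with $c$ on these points has $Q(h\Delta c)\le\eta$.

**Fact 3** ([6]). Let $VCdim(H)\le d$ and $\eta\in(0,1)$, and let $Q$ be a distribution. A subfamily of $H$ whose distinct members satisfy $Q(h\Delta h')>\eta$ has at most $e(d+1)(2e/\eta)^d$ members.

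## 3. FUSERS OF THREE LEARNERS

We first extend Fact 1 to learners with different rules and different classes.

**Lemma 1.** *In any system, for $i\ne j$ and every integer $q\ge1$,*
$$\|P(E_i\cap E_j)\|_{L_q}\le C_0(d+q)/m .$$

**Proof:** Fix the internal randomness of both learners, and put $p_i(x_1,\dots,x_q)=\Pr[x_1,\dots,x_q\in E_i]$. By independence and the Cauchy–Schwarz inequality,
$$\mathbb E\,P(E_i\cap E_j)^q=\int p_ip_j\,dP^q\le\Big(\int p_i^2\,dP^q\int p_j^2\,dP^q\Big)^{1/2}.$$
The integral of $p_i^2$ is the $q$th moment of the overlap of two independent copies of $E_i$. The class $\{h\Delta c:h\in H_i\}$ has the same VC dimension as $H_i$, so Fact 1 bounds this integral by $(C_0(d+q)/m)^q$. The same holds for $j$. Now average over the internal randomness. QED

The majority of three learners errs only where two of them err. Minkowski's and Markov's inequalities therefore give, for any three distinct learners,
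$$\Pr\big[\operatorname{er}(\mathrm{majority})>3eC_0(d+q)/m\big]\le e^{-q}.\tag{3.1}$$
This is the bound of [18] that we set out to improve.

## 4. COMPARISON OF FUSERS

The next theorem is the benchmark for all fusers. Its learners memorize a few examples and are otherwise as unhelpful as possible, a device familiar from lower bounds for consistent learners such as [3].

**Theorem 1.** *For $m\ge d$ and $N\ge1$ there is a system with a common class in which every open fuser satisfies, with probability greater than $\delta$,*
$$\operatorname{er}(F)\ge\frac1{12}\min\Big\{1,\frac{d\rho^{1/(2d)}+\rho}{m}\Big\}.$$

**Proof:** Let $X$ consist of two disjoint intervals $I_+,I_-$ and a point $x_0$. Each interval carries a uniformly spread mass $r\le1/2$, and $x_0$ carries the rest. Put $c=I_+$ and
$$H=\{c\}\cup\{c\,\Delta\,(I_\sigma\setminus W):\ \sigma\in\{+,-\},\ W\subset I_\sigma,\ |W|\le d-1\}.$$
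A shattered set lies inside a single error set, and hence inside one interval. On $d+1$ points of one interval, no hypothesis makes exactly one error. Thus $VCdim(H)\le d$.

Call a sample *rich* if it has at least $d$ points in each interval. On a rich sample the learner returns $c$. Otherwise it takes the first $\sigma$ for which $I_\sigma$ contains at most $d-1$ sample points. It returns $c\Delta(I_\sigma\setminus W)$, where $W$ is the set of those points. This hypothesis is consistent and is almost everywhere constant on $I_+\cup I_-$. If no sample is rich, every composite system is also almost everywhere constant there, so its error is at least $r$.

A sample is rich with probability at most $\binom md^2r^{2d}\le(emr/d)^{2d}$. Take
$$r=r_1=\frac d{em}\Big(\frac{\min\{1,\rho\}}2\Big)^{1/(2d)} .$$
Since $1-x\ge4^{-x}$ on $[0,1/2]$, no sample is rich with probability at least $4^{-N\rho/2}=2^{-\lambda}>\delta$.

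Alternatively, take $r=r_2=\frac14\min\{1,\rho/m\}$. Then all samples miss both intervals with probability $(1-2r_2)^{Nm}\ge2^{-\lambda}$.

We use the larger of $r_1$ and $r_2$. Note that $r_1\ge\frac d{2em}\min\{1,\rho\}^{1/(2d)}$. The quantity $d\rho^{1/(2d)}+\rho$ is at most $2d\rho^{1/(2d)}$ when $\rho\le1$, and at most $d+\frac32\rho$ when $\rho>1$. The stated bound follows. QED

**Remark 4.1.** Up to a factor of $2$, the bound also holds for a fuser that may output an arbitrary function of $x$, provided that it is not told $H$. Replace the two intervals by $n$ pairs of points of equal mass, and choose the positive member of each pair at random. When no sample is rich, the hypotheses are determined by the labeled samples. The orientations of the unseen pairs are then still independent and uniform. Any classifier consequently has error at least $r/2$ with conditional probability tending to $1$ as $n\to\infty$. Since $2^{-\lambda}>\delta$, some large $n$ and some fixed orientation give the claim.

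## 5. FUSION BY LEARNING A SMALL CIRCUIT

For $N\ge6$, let $\mathcal F_N$ be the set of Boolean circuits that have at most $4+\ln^3N$ two-input gates and read at most $N/2$ of the $N$ inputs. This set contains every projection, so it can imitate each learner as required in [17]. It also contains every majority of three. Counting gives $\ln|\mathcal F_N|\le C\ln^4N$.

The *score* of a circuit is its frequency of error on the samples of the learners that it does not read. The *circuit fuser* returns a member of $\mathcal F_N$ of least score. For $3\le N\le5$ it returns the majority of the first three learners. It needs no knowledge of $d$, $\delta$ or the classes.

**Theorem 2.** *There are absolute constants $C,\gamma$, and constants $C_d$ depending only on $d$, such that for $N\ge3$ the circuit fuser has the following guarantees, each with probability at least $1-\delta$.*

*(i) If the system has a common class and $m\ge2d$, then*
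$$\operatorname{er}(F)\le C_d\,\frac{\rho^{1/(2d)}+\rho}{m}.$$

*(ii) If the classes are arbitrary and $m\ge\gamma d$, then*
$$\operatorname{er}(F)\le C\,\frac{d\rho^{1/(\gamma d)}+\rho}{m}.$$

The main task is to show that $\mathcal F_N$ contains an accurate circuit. Sections 5.1 and 5.2 show that a few suitable learners separate the positive from the negative points of any given region. Section 5.3 assembles these separators. We fix $\zeta=1/256$.

### 5.1 WHAT $2d$ EXAMPLES FORCE

In the next two lemmas, $VCdim(H)\le d$ and $c\in H$. A *rule* is a randomized map from labeled points to members of $H$ that agree with those points.

**Lemma 2.** *Let $Q$ be a distribution and let $\eta\in(0,1)$. Let $p(x)$ be the probability that a rule, given $d$ independent points from $Q$, is correct at $x$. Then*
$$Q\{p<\tau_1\}\le\eta,\qquad\text{where }\tau_1=\frac{\eta^d}{(d+1)2^{d+1}} .$$

**Proof:** Suppose that $G=\{p<\tau_1\}$ has $Q(G)>\eta$, and put $Q'=Q(\cdot\mid G)$. Given $d$ points from $Q'$, the rule is correct at any fixed $x\in G$ with probability less than $\tau_1/\eta^d$.

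Draw $x_0,\dots,x_d$ independently from $Q'$. For each proper subset $I$ of $\{0,\dots,d\}$, run the rule on $(x_i)_{i\in I}$ together with $d-|I|$ fresh points from $Q'$. For $j\notin I$, the point $x_j$ is independent of this run. By a union bound over the $(d+1)2^d$ pairs $(I,j)$, with positive probability each run is correct exactly on its own set $I$. These hypotheses and $c$ shatter $d+1$ points, a contradiction. QED

The following lemma is the source of the exponent $1/(2d)$.

**Lemma 3.** *There are $D$ and $\tau>0$, depending only on $d$, with the following property. Let $Q_+$ and $Q_-$ be distributions on $c$ and $X\setminus c$. Let $\nu$ be the law of the output of a rule that is given $d$ points from $Q_+$ and $d$ points from $Q_-$, all independent.*

*Then there are at most $D$ subfamilies of $H$, each of $\nu$-measure at least $\tau$, such that for every choice of one representative from each subfamily, some Boolean function $g$ of the representatives satisfies*
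$$Q_+(g=0)+Q_-(g=1)\le\zeta .$$

**Proof:** Let $n=n(d)$ be given by Lemma A.1, and put
$$\eta=\frac{\zeta}{8n^{d+1}},\quad D=\lceil e(d+1)(8e/\eta)^d\rceil,\quad\Lambda=\frac{2^{D+2}}{\zeta^2},\quad\tau=\frac1{4n^d\Lambda^dD}.$$
Take a maximal $\eta/4$-separated subfamily of $H$ under $(Q_++Q_-)/2$, and assign each hypothesis to a nearest member of it. By Fact 3, this divides $H$ into at most $D$ parts, within each of which
$$Q_+(h\Delta h')+Q_-(h\Delta h')\le\eta .$$
Call a part *heavy* if its $\nu$-measure is at least $\tau$. The heavy parts are the required subfamilies.

Fix any representatives of the heavy parts. They divide $X$ into at most $2^D$ cells. For a cell $Z$, put $w_Z=\min\{Q_+(Z),Q_-(Z)\}$. Labeling each cell by the larger of these two masses gives a function $g$ with $Q_+(g=0)+Q_-(g=1)=\sum_Zw_Z$. Suppose, for a contradiction, that this sum exceeds $\zeta$.

Discard the cells with $w_Z<\zeta/2^{D+1}$. The remaining weights have sum $w>\zeta/2$. Generate a pair $(x,x')$ by choosing a remaining cell $Z$ with probability $w_Z/w$, and then drawing $x\sim Q_+(\cdot\mid Z)$ and $x'\sim Q_-(\cdot\mid Z)$ independently. This pair has three properties:

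- Every representative takes the same value at $x$ and at $x'$.
- The marginal laws of $x$ and $x'$ are at most $(2/\zeta)Q_+$ and $(2/\zeta)Q_-$.
- The joint law has density at most $\Lambda$ with respect to $Q_+\times Q_-$. Indeed, on $Z\times Z$ the density is $w_Z/(wQ_+(Z)Q_-(Z))\le1/(ww_Z)$.

Draw $n$ such pairs independently. For each $d$-subset $I$ of $\{1,\dots,n\}$, run the rule on the pairs indexed by $I$, and call the result $h_I$. By the third property, $h_I$ lies outside the heavy parts with probability at most $\Lambda^dD\tau$.

Condition on a value of $h_I$ in a heavy part, and let $s\notin I$. The $s$th pair is independent of $h_I$. If $h_I$ takes different values on its two points, then $h_I$ disagrees with the representative of its part on one of them. By the second property, this has probability at most $2\eta/\zeta$.

The total probability of all these exceptional events is at most
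$$n^d(\Lambda^dD\tau+2n\eta/\zeta)=1/2 .$$
Hence there is an outcome in which every $h_I$ is correct on the pairs in $I$ and constant on each other pair. By Lemma A.1, $H$ shatters $d+1$ points, a contradiction. QED

### 5.2 SEPARATION BY PASSIVE LEARNERS

We now fix parameters $k$ and $M$ for the two parts of Theorem 2.

- In case (i), $k=d$ and $M=\lceil\max\{64/(\zeta\tau_1),\ \ln(4D)/\tau\}\rceil$. Here $\tau_1$ comes from Lemma 2 with $\eta=\zeta/16$, and $D,\tau$ come from Lemma 3.
- In case (ii), $k=\kappa(\zeta/3)\,d$ and $M=3$. We set $\gamma=2\kappa(\zeta/3)$.

In both cases $m\ge2k$, $k\ge d$ and $M\ge3$. Put
$$U=\frac{16C_0M^2}{\zeta}\cdot\frac km .$$

In the next lemma, $\alpha$ and $\beta$ are bounds on the positive and negative mass of a region. The special value $U$ means that no bound is assumed.

**Lemma 4.** *Let $R\subseteq X$ and $\alpha,\beta\in(0,U]$. Assume that $P(R\cap c)\le\alpha$ unless $\alpha=U$, and that $P(R\setminus c)\le\beta$ unless $\beta=U$. Fix any batch of at least*
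$$16M\Big(\frac{4U^2}{\alpha\beta}\Big)^k$$
*learners. With probability at least $1/2$, some Boolean function $g$ of at most $M$ of their hypotheses satisfies*
$$P(R\cap c\cap\{g=0\})\le\zeta\alpha,\qquad P((R\setminus c)\cap\{g=1\})\le\zeta\beta.\tag{5.1}$$

**Proof:** Put $a=P(R\cap c)$ and $b=P(R\setminus c)$. If $a\le\zeta\alpha$, take $g\equiv0$. If $b\le\zeta\beta$, take $g\equiv1$. Otherwise let $Q_+=P(\cdot\mid R\cap c)$ and $Q_-=P(\cdot\mid R\setminus c)$.

*Selected learners.* Let $\ell=\max\{1,\lfloor m/(4k)\rfloor\}$. Then $\ell\ge m/(8k)$ and $2k\ell\le m$. Divide the first $2k\ell$ examples of each sample into $2k$ blocks of length $\ell$. Call a learner *selected* if each of its first $k$ blocks meets $R\cap c$ and each of its next $k$ blocks meets $R\setminus c$.

Since $\ell\zeta U\ge1$ and $a>\zeta\alpha$, a block meets $R\cap c$ with probability
$$1-(1-a)^\ell\ge\tfrac12\min\{1,\ell a\}\ge\frac{\alpha}{2U}.$$
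The same argument applies to $R\setminus c$. Learners are therefore selected independently, each with probability at least $(\alpha\beta/(4U^2))^k$. The expected number selected is at least $16M$. By Chebyshev's inequality, at least $M$ are selected with probability at least $7/8$.

Condition on the set of selected learners, and keep the first $M$ of them. They remain independent. It suffices to obtain (5.1) with conditional probability at least $3/4$.

In each block, mark the first point that lies in the prescribed set. The marked points have law $Q_+^k\times Q_-^k$. They are independent of their positions and of all the other examples. Regarding those as internal randomness, each selected learner is a rule applied to $k$ points from $Q_+$ and $k$ points from $Q_-$.

We may instead regard the blocks as internal randomness. The last $m-2k\ell$ examples are still independent draws from $P$. If $m\ge4k$, there are at least $m/2$ of them, and Lemma 1 with $q=1$ gives $\mathbb E\,P(E_i\cap E_j)\le4C_0k/m$ for two selected learners. If $m<4k$, this inequality is trivial. Hence the sum
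$$V=\sum_{i<j}P(E_i\cap E_j)$$
over the $M$ learners has $\mathbb EV\le\zeta U/8$, and
$$\Pr[V>\zeta U]\le1/8.\tag{5.2}$$

*Case (ii).* Let $g$ be the majority of the three learners. Its total error is at most $V$, so (5.2) handles either side of (5.1) whose parameter equals $U$. By Fact 2, with probability at least $1-2\zeta$ all three learners have error at most $\zeta/3$ under both $Q_+$ and $Q_-$. Then $g$ has error at most $\zeta$ under both. This handles either side whose parameter is less than $U$. The total failure probability is below $1/4$.

*Case (i), with $\alpha=\beta=U$.* Take the majority of three of the learners and use (5.2).

*Case (i), with $\alpha=U$ and $\beta<U$.* Let $g(x)=0$ exactly when at least two of the $M$ hypotheses are $0$ at $x$. The positive points with $g=0$ have mass at most $V$.

Apply Lemma 2, with $Q=Q_-$, to the rule that picks one of the $M$ learners uniformly and draws its positive marked points internally. Outside a set of $Q_-$-measure at most $\zeta/16$, the number of hypotheses that are $0$ at $x$ is a sum of independent indicators with mean $\mu\ge M\tau_1\ge64/\zeta$. By Chebyshev's inequality, this number is less than two with probability at most $\mu/(\mu-1)^2\le4/\mu\le\zeta/16$.

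Thus $\mathbb E\,Q_-(g=1)\le\zeta/8$, and $Q_-(g=1)\le\zeta$ with probability at least $7/8$. Together with (5.2) and $b\le\beta$, this gives (5.1). The case $\alpha<U$, $\beta=U$ is symmetric.

*Case (i), with $\alpha,\beta<U$.* Apply Lemma 3 to the rule that picks one of the $M$ learners uniformly. Its law $\nu$ is the average of their laws. By independence, a subfamily of $\nu$-measure at least $\tau$ contains none of the $M$ hypotheses with probability at most $e^{-M\tau}\le1/(4D)$. So with probability at least $3/4$ the hypotheses include a representative of every subfamily. Lemma 3 then gives (5.1), because $a\le\alpha$ and $b\le\beta$. QED

### 5.3 COMBINATION OF SEPARATORS

**Lemma 5.** *Let $T\ge1$ be an integer, and fix any set of at least $192M(128\cdot4^T)^k$ learners. With probability at least $1/2$, some circuit on their hypotheses has error at most $2U2^{-T}$ and at most $BT^2$ gates, where $B$ depends only on $M$.*

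**Proof:** Put $J=\lceil T/6\rceil$. We build a branching program with nodes $(t,j)$, where $0\le t\le T$ and $|j|\le J$. Every point starts at $(0,0)$. Each node with $t<T$ has a test $g_{t,j}$. A point at that node moves to $(t+1,\min\{j+1,J\})$ if the test is $1$, and to $(t+1,\max\{j-1,-J\})$ otherwise. The output is $1$ exactly when the final value of $j$ is positive. Let $R_{t,j}$ be the set of points that reach $(t,j)$.

Define
$$\psi(j)=\begin{cases}64^j,&j\ge0,\\4^j,&j\le0,\end{cases}\qquad w(t,j)=U2^{-t}\psi(j).$$
Then $4\le\psi(j+1)/\psi(j)\le64$ for all $j$. We maintain the following invariant:
$$w(t,j)<U\quad\Longrightarrow\quad P(R_{t,j}\cap c)\le w(t,j)\ \text{ and }\ P(R_{t,-j}\setminus c)\le w(t,j).\tag{5.3}$$
It holds at $t=0$, since the sets concerned are empty. At the node $(t,j)$ we use a test satisfying (5.1) with
$$R=R_{t,j},\qquad\alpha=\min\{U,w(t,j)\},\qquad\beta=\min\{U,w(t,-j)\}.$$
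By (5.3), these data meet the assumptions of Lemma 4.

*The invariant.* Suppose that such tests exist throughout layer $t$, and that $w(t+1,j)<U$. Then $j<J$, because $64^J\ge2^T$.

If $j>-J$, positive points reach $(t+1,j)$ either from $j-1$ or through a wrong test at $j+1$. Since $w(t,j-1)\le w(t,j)/4<U$, the invariant applies at $j-1$. Their total mass is at most
$$w(t,j-1)+\zeta w(t,j+1)\le(\tfrac14+64\zeta)\,w(t,j)=w(t+1,j).$$
If $j=-J$, they arrive only through wrong tests at $-J$ and $-J+1$. Their mass is then at most $65\zeta\,w(t,j)\le w(t+1,j)$. Negative points are treated symmetrically.

At $t=T$, the invariant bounds the error by
$$\sum_{j\le0}w(T,j)+\sum_{j<0}w(T,j)\le\tfrac53U2^{-T}.$$

*The number of learners.* Put $s=T-t\ge1$. Since $64^{|j|}\le64^J\le32\cdot2^T$, the parameters at the node $(t,j)$ satisfy
$$\frac{U^2}{\alpha\beta}=\max\{2^t4^{|j|},\ 4^t16^{-|j|}\}\le32\cdot4^T\,2^{-s}16^{-|j|}.$$
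Allowing a factor of $2$ for rounding and using $k\ge1$, a batch for Lemma 4 needs at most
$$32M(128\cdot4^T)^k\,2^{-s}16^{-|j|}$$
learners. Assign $s+|j|+3$ such batches to this node in advance, with all batches disjoint. There are enough learners, because
$$\sum_{s\ge1}\sum_{j\in\mathbb Z}(s+|j|+3)\,2^{-s}16^{-|j|}=5\cdot\frac{17}{15}+\frac{32}{225}<6 .$$

The set $R_{t,j}$ is determined by the learners assigned to earlier layers. Conditional on those learners, and on success at their nodes, all batches at $(t,j)$ fail with probability at most $2^{-(s+|j|+3)}$. These probabilities sum to at most $3/8$.

*The size of the circuit.* There are at most $T(2J+1)\le3T^2$ tests, each a function of at most $M$ inputs. The indicator of each $R_{t+1,j}$ is obtained from the previous layer with a bounded number of additional gates. QED

### 5.4 PROOF OF THEOREM 2

Both parts follow from the bound
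$$\operatorname{er}(F)\le C_M\,\frac{k\rho^{1/(2k)}+\rho}m,\tag{5.4}$$
where $C_M$ depends only on $M$. Indeed, $M$ depends only on $d$ in case (i), while $M=3$ and $2k=\gamma d$ in case (ii).

For $N\le5$, (5.4) follows from (3.1) with $q=\lceil\lambda\rceil$, since $\rho\ge1/5$ and $\lambda\le5\rho$. Assume now that $N\ge6$.

*Step 1: the fuser is nearly best in $\mathcal F_N$.* Fix a circuit $G\in\mathcal F_N$, and condition on the learners that it reads. Its score $\hat e(G)$ is then an average of at least $Nm/2$ independent indicators with mean $\operatorname{er}(G)$. Apply Chernoff's bounds and a union bound. With probability at least $1-\delta/2$, all $G\in\mathcal F_N$ satisfy
$$\hat e(G)\le2\operatorname{er}(G)+\xi,\qquad\operatorname{er}(G)\le2\hat e(G)+\xi,\qquad\text{where }\xi=C\,\frac{\ln^4N+\lambda}{Nm}.$$
On this event,
$$\operatorname{er}(F)\le4\min_{G\in\mathcal F_N}\operatorname{er}(G)+3\xi.\tag{5.5}$$
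Since $\ln^4N/N\le CN^{-1/2}\le C\rho^{1/(2k)}$, the term $3\xi$ is within the bound (5.4).

*Step 2: with probability at least $1-\delta/2$, some circuit in $\mathcal F_N$ satisfies (5.4).* Apply (3.1), with $q=\lceil9\rho\rceil$, to $\lfloor N/3\rfloor\ge N/6$ disjoint triples. All of them fail with probability at most $e^{-3\lambda/2}\le\delta/2$. Otherwise,
$$\min_{G\in\mathcal F_N}\operatorname{er}(G)\le C(d+\rho)/m.\tag{5.6}$$
This suffices whenever $\rho^{1/(2k)}$ is bounded below in terms of $M$ alone.

Choose $N_0$, depending only on $M$, so that for $N\ge N_0$ every circuit with at most $B\ln^2N$ gates belongs to $\mathcal F_N$. If $N<N_0$, then $\rho^{1/(2k)}\ge N_0^{-1/2}$, and (5.6) suffices.

For $N\ge N_0$, let $T$ be the largest integer such that
$$192M(128\cdot4^T)^k\le\frac1{6\rho}.$$
By maximality,
$$2^{-T}<\sqrt{512}\,(1152M\rho)^{1/(2k)}\le768\sqrt M\,\rho^{1/(2k)}.\tag{5.7}$$
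If $T\le0$, then (5.7) bounds $\rho^{1/(2k)}$ from below, and (5.6) again suffices.

If $T\ge1$, divide the learners into $\lceil\log_2(2/\delta)\rceil\le3\lambda$ disjoint groups, each of size at least $1/(6\rho)$. Apply Lemma 5 to each group. With probability at least $1-\delta/2$, some group provides a circuit with error at most $2U2^{-T}$. Since $4^T\le1/\rho\le N$, we have $T\le\ln N$, so this circuit belongs to $\mathcal F_N$. By (5.7) and the definition of $U$, its error is at most $C_Mk\rho^{1/(2k)}/m$.

Steps 1 and 2 together give (5.4). QED

Theorem 1 shows that part (i) is optimal in $N$, $m$ and $\delta$ simultaneously. Part (ii) controls the dependence on $d$. For fixed $\delta$, $m\ge\gamma d$ and $K$ above an absolute constant, $K^{\Theta(d)}$ learners are necessary and sufficient to guarantee error $d/(Km)$.

**Example 5.1.** *Learners of unequal quality:* Let $N\ge6$. Suppose that only $n\ge3$ of the learners satisfy the assumptions of part (i) or (ii). The others may use larger classes or be inconsistent, provided that they are still trained independently on their own samples. Step 1 uses only this independence. Step 2, applied to the $n$ good learners, gives a circuit in $\mathcal F_N$. The corresponding bound therefore holds with $\rho=\lambda/n$ and an additional term $C\ln^4N/(Nm)$. The fuser need not know which learners are the good ones.

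## 6. FUSION BY THRESHOLD RULES

We now show that the gain of Section 5 is not available to a closed fuser.

**Theorem 3.** *Let $N\ge3$. In every system, the majority of all $N$ learners has error at most $C(d+\rho)/m$ with probability at least $1-\delta$.*

*Conversely, let $m\ge d$. For every closed fuser there is a system with a common class in which the error is at least $\frac16\min\{1,(d+\rho)/m\}$ with probability greater than $\delta$.*

**Proof:** Put $Y_{ij}=mP(E_i\cap E_j)/(2eC_0)$. Lemma 1 and the inequality $(d+q)^q\le q!\,e^{d+q}$ give $\mathbb Ee^{Y_{ij}}\le2e^d\le e^{2d}$.

Let $\bar Y$ be the average of the $Y_{ij}$ over all pairs, and let $n=\lfloor N/2\rfloor$. Following Hoeffding [7], write $n\bar Y$ as the average, over all matchings with $n$ pairs, of sums of $n$ independent terms. Jensen's inequality gives $\mathbb Ee^{n\bar Y}\le e^{2dn}$. Hence $\bar Y\le2d+\lambda/n$ with probability at least $1-\delta$.

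Wherever the majority errs, with ties broken arbitrarily, both members of at least one sixth of the pairs err. Its error is therefore at most $12eC_0\bar Y/m$. This proves the first claim.

For the converse, use the domain and class of Theorem 1 with $r=d/(2m)$, and fix a sign $\sigma$. By Markov's inequality, a sample has at most $d-1$ points in $I_\sigma$ with some probability $\pi\ge1/2$. In that event, with probability $1/(2\pi)$, let the learner return $c\Delta(I_\sigma\setminus W)$, where $W$ is the set of those points. In all other cases let it return $c$.

Almost all points of $I_\sigma$ now receive the same vector of outputs. This vector is uniformly distributed on $\{0,1\}^N$ for either sign. For one of the two signs, the fuser misclassifies it with probability at least $1/2$, and then its error is at least $d/(2m)$. Taking the larger of this bound and the bound $r_2$ from Theorem 1 completes the proof. QED

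An open fuser could learn the weights of a linear threshold rule instead of fixing them in advance. The next theorem shows that this does not give the rate of Theorem 2(i). The same construction shows that the common class in that theorem cannot be dropped.

**Theorem 4.** *Let $d$ be sufficiently large, and put $s=2d+\lfloor\sqrt d/2\rfloor+1$. Assume that $m\ge s$ and $\rho\le1$.*

*(i) There is a system with different classes in which every open fuser has error at least $d\rho^{1/s}/(2em)$ with probability greater than $\delta$.*

*(ii) There is a system with a common class in which, with probability greater than $\delta$, every linear threshold function of the outputs has error at least $\rho^{1/s}/(16em)$.*

**Proof:** Put
$$u=s-1,\qquad n=\lceil\log_2(2u)\rceil,\qquad b=\lfloor u/2-\sqrt{u/8}\rfloor .$$
Then $b\le d-\sqrt d/4$, so $b+n+1\le d$ for large $d$.

For any $z_1,\dots,z_u\in\mathbb F_2^n$, orthogonality of characters gives
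$$\sum_{v\in\mathbb F_2^n}\Big(\sum_j(-1)^{v\cdot z_j}\Big)^2\ge2^nu .$$
The term $v=0$ contributes $u^2\le2^nu/2$. Some $v\ne0$ therefore has $|\sum_j(-1)^{v\cdot z_j}|\ge\sqrt{u/2}$. Consequently some affine hyperplane contains at most $b$ of the $z_j$, counted with multiplicity. The same conclusion holds for fewer than $u$ points.

Let $X=R\cup\{x_0\}$, where $R=\{0,1\}\times(\mathbb F_2^n)^N\times[0,1]$ carries the uniformly spread mass
$$r=\frac{s}{em}(\rho/2)^{1/s}.$$
The target is the first coordinate on $R$, and is $0$ at $x_0$. In part (i), let $\phi_i:R\to\mathbb F_2^n$ be the $i$th vector coordinate. In part (ii), let every $\phi_i$ be the first vector coordinate. The class $H_i$ consists of $c$ and the sets $c\Delta(\phi_i^{-1}(\Pi)\setminus W)$, where $\Pi$ is an affine hyperplane and $|W|\le b$.

We check that $VCdim(H_i)\le b+n+1$. A shattered set $Y$ lies in $R$. Suppose that $|Y|=b+n+2$. Choose a nonempty $Y'\subset Y$, with $|Y'|\le n+1$, such that $\phi_i(Y')$ and $\phi_i(Y)$ have the same affine hull. If an error set meets $Y$ exactly in $Y'$, its hyperplane contains $\phi_i(Y')$ and hence $\phi_i(Y)$. Its set $W$ must then contain the at least $b+1$ points of $Y\setminus Y'$, which is impossible.

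If its sample has at most $u$ points in $R$, the learner $L_i$ chooses a hyperplane $\Pi_i$ containing at most $b$ of their images, and puts those points in $W$. Otherwise it returns $c$. The second alternative has probability at most $(emr/s)^s=\rho/2$. So with probability at least $2^{-\lambda}>\delta$, all learners take the first alternative. On this event, almost everywhere on $R$,
$$h_i(x)=c(x)\oplus\mathbf 1\{\phi_i(x)\in\Pi_i\}.$$

In part (i), for a random point of $R$, these indicators are independent fair bits that are independent of $c(x)$. The vector of outputs is thus independent of the label. Every fuser has error at least $r/2\ge d\rho^{1/s}/(2em)$.

In part (ii), code labels and outputs by $\pm1$. At a point with label $y$ and first vector coordinate $z$, the $i$th output is $y\chi_i(z)$, where $\chi_i$ has mean zero on $\mathbb F_2^n$. Consider the rule that answers $+1$ when $\sum_iw_ih_i\ge\theta$, and put $f=\sum_iw_i\chi_i$. To be correct for both labels at $z$, it needs $f(z)\ge\theta>-f(z)$, and hence $f(z)>0$. This fails for some $z$, because $f$ has mean zero. The error is therefore at least $r/2^{n+1}\ge r/(8u)\ge\rho^{1/s}/(16em)$. QED

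Since $s>2d$, for fixed $d$ and $\delta$ both lower bounds exceed the rate of Theorem 2(i) by a positive power of $N$.

## 7. CONCLUSIONS

We have determined how the accuracy of passive fusion depends on the number of independently trained consistent learners. With a common class and $m\ge2d$, the optimal error of open fusion is $\min\{1,(\rho^{1/(2d)}+\rho)/m\}$, up to factors depending on $d$. For fixed $d$ and $\delta$, this improves on the guarantee for the majority of three by a factor of order $N^{1/(2d)}$. In closed fusion, additional learners improve the confidence, but the worst-case error stays of order at least $d/m$.

Several questions remain. The constant $C_d$ comes from Ramsey's theorem and is very large. For different classes, the optimal exponent lies between $1/(\gamma d)$ and $1/(2d)$, and is strictly below $1/(2d)$ for large $d$; we have not found its exact value. The circuit fuser uses exhaustive search, and we make no claim of computational efficiency. Noisy examples and learners trained on a shared sample are not covered.

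## APPENDIX A

The proof below passes to a homogeneous subsequence, in the manner of the indiscernible sequences of model theory.

**Lemma A.1.** *For every $d\ge1$ there is $n=n(d)$ with the following property. Let $(x_s,x_s')$, $1\le s\le n$, be pairs with $c(x_s)=1$ and $c(x_s')=0$. Suppose that for every $d$-subset $I$ of $\{1,\dots,n\}$ there is a hypothesis $h_I$ such that*

*(a) $h_I(x_s)=1$ and $h_I(x_s')=0$ for $s\in I$;*

*(b) $h_I(x_s)=h_I(x_s')$ for $s\notin I$.*

*Then the hypotheses $h_I$ together with $c$ shatter $d+1$ points.*

**Proof:** Color each set $S=\{s_0<\dots<s_d\}$ by the vector
$$\big(h_{S\setminus\{s_j\}}(x_{s_j})\big)_{j=0}^d\in\{0,1\}^{d+1}.$$
By Ramsey's theorem, for $n$ large enough in terms of $d$, there are $3(d+1)$ indices all of whose $(d+1)$-subsets have the same color $(b_0,\dots,b_d)$. Renumber these indices $1,\dots,3(d+1)$ in order. Among them, whenever $s\notin I$ and exactly $j$ members of $I$ precede $s$, the hypothesis $h_I$ equals $b_j$ on both points of the $s$th pair.

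For $0\le j\le d$, let $y_j$ be the point of the pair $3j+2$ whose label is $1-b_j$. We show that for each $W\subseteq\{0,\dots,d\}$, some hypothesis errs on $y_j$ exactly when $j\in W$. For empty $W$, use $c$.

Otherwise fix $j^*\in W$. Form $I$ by taking one index for each $j\ne j^*$:
$$\begin{cases}3j+2,&j\notin W,\\3j+3,&j\in W\text{ and }j<j^*,\\3j+1,&j\in W\text{ and }j>j^*.\end{cases}$$
Then $|I|=d$. If $j\notin W$, the hypothesis $h_I$ is correct on $y_j$ by (a). If $j\in W$, then $3j+2\notin I$, and exactly $j$ members of $I$ precede $3j+2$. Hence $h_I(y_j)=b_j\ne c(y_j)$. All $2^{d+1}$ patterns of errors occur, so the points $y_0,\dots,y_d$ are distinct and shattered. QED
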